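# COUNTING THE FOLLOWERS' EQUILIBRIA IN ERGODIC MARKOV CHAINS GAMES: SHARP EXPONENTS AND THE THRESHOLD FOR TIKHONOV'S REGULARIZATION

Claude

*Autonomous unpublished manuscript*

In this paper we study how many stationary Nash equilibria two followers can have, at a fixed strategy of the leader, when each controls a separate ergodic finite Markov chain. Let the first follower have $N$ states and $M$ actions, and let the strategy set of the second have dimension $d$. For fixed $N$ and $d$, the largest number of isolated equilibria is of order $M^{\lfloor (N+d)/2\rfloor}$. When a Tikhonov term of weight $\delta>0$ is added to both costs, the order rises to $M^{N+d-1}$. Both orders are attained with the first follower's transition probabilities arbitrarily close to uniform. If $\delta$ exceeds the coupling constant $C$, the extraproximal method for the followers' regularized game converges to its unique equilibrium. We show that, for every $\eta>0$, there are games with $C\le(1+\eta)\delta$ in which on the order of $M^{N+d-1}$ equilibria attract the method, whatever its constant step size. For fixed $M$ and $d$, we also place the exponential growth rate in $N$ of the unregularized count between $\sqrt{2M}$ and $2\sqrt{M-1}$. A numerical example illustrates the construction.

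**Keywords:** Markov chains games, number of equilibria, Tikhonov regularization, extraproximal method, upper bound theorem.

## 1. Introduction

The *extraproximal method* (Antipin, 2005) looks for an equilibrium by alternating a prediction with a correction. Trejo *et al.* (2015) applied it to games of a leader and two followers who control independent ergodic Markov chains. They add Tikhonov terms of weight $\delta$ to a Lagrange function and derive geometric convergence from a strict convexity inequality. An inequality of that kind forces the regularized solution to be unique.

Our goal is to find out how far regularization can supply uniqueness in this class of games. We consider the game that the followers play after the leader has committed, since the leader's cost is evaluated over its equilibria.

When each player has one state, this is a bimatrix game. Quint and Shubik (1997) conjectured that a nondegenerate $M\times M$ game has at most $2^M-1$ equilibria. Von Stengel (1999) constructed games with roughly $2.414^M$ equilibria, and Keiding (1997) obtained a bound of roughly $2.598^M$ from the upper bound theorem for polytopes. Recent exact results are due to Ickstadt *et al.* (2024; 2026). For games with independent chains, existence and learning are treated by Altman *et al.* (2008) and Etesami (2022). We know of no earlier sharp count for controlled chains, with or without regularization.

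Let the first follower have $N$ states and $M$ actions. Let the second have a strategy set of dimension $d$, where $1\le d\le N(M-1)$, and put $D=N+d$. We prove the following.

(a) The largest number of isolated equilibria lies between $(NM/(8D))^\rho$ and $(50NM/D)^\rho$. Here $\rho=\lfloor D/2\rfloor$ without regularization and $\rho=D-1$ with it (Theorem 2).

(b) The elementary condition $\delta>C$ for uniqueness and global convergence is a sharp threshold. For fixed $N$ and $d$, the maximal order $M^{D-1}$ already occurs with $C\le(1+\eta)\delta$, even if only attractors of the extraproximal method are counted. With other costs, regularization turns a game with one equilibrium into a game with on the order of $M^{D-1}$ equilibria (Theorem 1).

(c) For fixed $M$ and $d$, the unregularized count grows exponentially in $N$, with base between $\sqrt{2M}$ and $2\sqrt{M-1}$ (Theorem 3).

Our lower bounds use repeated folding of an interval. This idea appears in deformed products of polytopes (Amenta and Ziegler, 1999) and in deep piecewise linear networks (Montúfar *et al.*, 2014; Telgarsky, 2016). Sanyal (2009) and Rörig and Sanyal (2012) found topological obstructions to preserving all vertices when a combinatorial product of simplices is projected to low dimension. The proof of (c) shows that, for chains with $M\ge3$ and a fixed target dimension, only an exponentially small fraction survives.

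The paper is organized as follows. Sections 2 and 3 describe the chains and the game. Section 4 gives the constructions. Section 5 proves the upper bounds and the main theorems. Section 6 contains an example, and Section 7 concludes.

## 2. Controllable Markov chains

A *controllable Markov chain* has states $i=1,\dots,N$, actions $k=1,\dots,M$ with $M\ge2$, and transition probability vectors $\pi_{ik}\in\mathbb R^N$. It is *ergodic* if every stationary strategy yields an irreducible aperiodic chain. We represent a stationary strategy by the stationary probabilities $c_a$ of the pairs $a=(i,k)$.

Let $A$ be the $N\times NM$ matrix with columns
$$A_{ik}=e_i-\pi_{ik}+\mathbf 1/N. \tag{1}$$
Each column sums to one. The normalization and balance equations therefore say that $c$ belongs to
$$P=\{c\ge0:\ Ac=\mathbf 1/N\}. \tag{2}$$

By irreducibility, the supports of points of $P$ are exactly the sets of pairs that meet every state. A *policy* is a set $S$ with exactly one pair in each state. Its columns form an invertible matrix $A_S$, because a vector in the kernel is invariant for the chain and has sum zero. Thus $P$ has dimension $N(M-1)$, its vertices correspond to policies, and it has $(2^M-1)^N$ nonempty faces.

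Conversely, take columns that sum to one and satisfy $\|A_{ik}-e_i\|_\infty<\min\{\eta,1/N\}$. Then (1) defines a chain whose transition probabilities are positive and within $\eta$ of $1/N$. We call it *$\eta$-uniform*.

## 3. Formulation of the problem

**3.1. The followers' game.** Follower 1 chooses $c\in P$. Follower 2 chooses $y$ in the polytope $Q$ of another ergodic chain, with $N_2$ states and $M_2\ge2$ actions. Put
$$d=\dim Q=N_2(M_2-1),\qquad D=N+d.$$
The polytope $Q$ has at most $2d$ facets and at most $3^d$ nonempty faces.

At a fixed strategy of the leader, the average costs are $J^l(c,y)=c^\top W^ly$ for $l=1,2$. Since the coordinates of $c$ and of $y$ sum to one, every function that is affine in each argument has this form.

**Definition 1.** For $\delta\ge0$, a *$\delta$-equilibrium* is a Nash equilibrium for the costs
$$J^1(c,y)+\tfrac\delta2\|c\|^2,\qquad J^2(c,y)+\tfrac\delta2\|y\|^2 .$$
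We write $E_\delta(N,M,Q)$ for the largest number of connected components of the set of $\delta$-equilibria. The maximum is over all $W^1,W^2$ and all ergodic chains of follower 1 with $N$ states and $M$ actions.

Our upper bounds count components and need no nondegeneracy assumption. Our lower bounds count isolated points and hold for every $Q$.

**3.2. Optimality conditions.** Write $J^1(c,y)=\langle w(y),c\rangle$ with $w$ affine. For $\delta=0$, a point $c\in P$ is a best response to $y$ if and only if some $h\in\mathbb R^N$ satisfies
$$A^\top h\le w(y),\quad\text{with equality on the support of }c. \tag{3}$$
For $\delta>0$ the best response is unique. It is the point $c\in P$ for which some $h$ satisfies
$$\delta c_a=\big(\langle A_a,h\rangle-w_a(y)\big)_+\quad\text{for all }a. \tag{4}$$

**3.3. Extraproximal method.** For $v=(c,y)$ let $Kv=(W^1y,(W^2)^\top c)$. The *coupling constant* $C$ is the maximum of $\langle K\xi,\zeta\rangle$ over unit vectors $\xi,\zeta$ parallel to $P\times Q$.

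We use the short format of the method (Trejo *et al.*, 2015, Eqns. (18) and (20)). We apply it to the followers' bifunction $\Psi_\delta(u,v)=\langle Kv,u\rangle+\frac\delta2\|u\|^2$, rather than to a Lagrange function. If $\Pi$ is the Euclidean projection onto $P\times Q$ and $\gamma>0$ is the step size, it reads
$$\hat v_n=\Pi\!\left(\frac{v_n-\gamma Kv_n}{1+\gamma\delta}\right),\qquad v_{n+1}=\Pi\!\left(\frac{v_n-\gamma K\hat v_n}{1+\gamma\delta}\right). \tag{5}$$
Every $\delta$-equilibrium is fixed by both half-steps. We call it *attracting* if (5) converges to it geometrically from all sufficiently close starting points.

**Lemma 1.** *If $\delta>C$, there is exactly one $\delta$-equilibrium, and (5) converges to it geometrically for every $\gamma>0$ and every $v_0\in P\times Q$.*

*Proof.* An equilibrium $v^*$ exists by Brouwer's theorem. Put $q=(1+\gamma C)/(1+\gamma\delta)<1$. The map $\Pi$ is nonexpansive and ignores components orthogonal to $P\times Q$. Hence $\|\hat v_n-v^*\|\le q\|v_n-v^*\|$, and then $\|v_{n+1}-v^*\|\le q\|v_n-v^*\|$. ∎

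## 4. Markov format for the constructions

**4.1. Recursions of maxima.** Let $1\le e\le d$. For $t\in\mathbb R^e$ consider
$$V_i(t)=\max_{1\le k\le M}\Big\{\ell_{ik}(t)+\sum_{j<i}\alpha_{ikj}V_j(t)\Big\},\qquad i=1,\dots,N, \tag{6}$$
where the $\ell_{ik}$ are affine and the $\alpha_{ikj}$ are arbitrary real numbers. Let $\beta:\mathbb R^{NM}\to\mathbb R^e$ be linear. Call $t^*$ *good* if the set $S$ of pairs attaining the maxima at $t^*$ has the following properties:

(i) $|S|=N+e$;

(ii) at no other $t$ near $t^*$ do all pairs of $S$ attain the maxima;

(iii) the system $\sum_kc_{ik}=1/N$ $(i=1,\dots,N)$, $\beta(c)=0$, for $c$ supported on $S$, is nonsingular, and its solution is positive on $S$.

**Lemma 2.** *Given $Z$ good points and $\eta>0$, there is a game with at least $Z$ isolated $0$-equilibria in which the chain of follower 1 is $\eta$-uniform.*

*Proof.* For small $\varepsilon>0$ put $\tau_{ik}=1-\sum_{j<i}\varepsilon^{i-j}\alpha_{ikj}$ and
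$$A_{ik}=\frac{1}{\tau_{ik}}\Big(e_i-\sum_{j<i}\varepsilon^{i-j}\alpha_{ikj}e_j\Big),\qquad w_{ik}(t)=-\frac{\varepsilon^i\ell_{ik}(t)}{\tau_{ik}}.$$
These columns define an $\eta$-uniform chain. With $h_i=-\varepsilon^iV_i(t)$ we have
$$w_{ik}(t)-\langle A_{ik},h\rangle=\frac{\varepsilon^i}{\tau_{ik}}\Big(V_i-\ell_{ik}-\sum_{j<i}\alpha_{ikj}V_j\Big)\ge0 .$$
So the minimizers of $\langle w(t),\cdot\rangle$ on $P$ are exactly the points supported on pairs that attain the maxima in (6).

Choose an $e$-dimensional face $G$ of $Q$, and an affine function $\chi$ that vanishes on $G$ and is positive on $Q\setminus G$. Choose an affine map $y\mapsto t(y)\in\mathbb R^e$ that is bijective on the affine hull of $G$, with all $Z$ points in the image of the relative interior of $G$. Set
$$J^1(c,y)=\langle w(t(y)),c\rangle,\qquad J^2(c,y)=\langle\beta(c),t(y)\rangle+\chi(y).$$

Let $t^*=t(y^*)$, with $y^*\in G$, be one of the good points. By (iii), for small $\varepsilon$ there is a unique $c^*\in P$ supported on $S$ with $\beta(c^*)=0$, and its support is all of $S$. Then $(c^*,y^*)$ is an equilibrium.

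Let $(c,y)$ be a sufficiently close equilibrium. Since $\beta(c)$ is small, $y$ lies in $G$, and hence in its relative interior. This forces $\beta(c)=0$. The support of $c$ contains $S$, so (ii) gives $y=y^*$. The support is then exactly $S$, and $c=c^*$. ∎

**4.2. Mixing states and folding pairs.** We use two building blocks in (6). Unused actions are given values too low to attain the maxima at the points considered.

A *mixing state* has $b\ge1$ groups of $g\ge2$ actions. Its value is
$$\max_{1\le j\le b,\ 1\le k\le g}\{z_j+2ks_j-k^2\},\qquad z_1=0,$$
and it has the $2b-1$ inputs $s_1,\dots,s_b,z_2,\dots,z_b$. Choose $k_j\in\{1,\dots,g-1\}$ for each $j$. There is exactly one input at which all $2b$ actions $(j,k_j),(j,k_j+1)$ tie. It has $s_j=k_j+\frac12$, and these actions are its only maximizers.

Divide the actions into $2b$ classes according to the group and the parity of $k$. We attach to the state $2b-1$ components of $\beta$, whose vanishing says that these classes have equal mass. Each class contains exactly one maximizer, so the equations of (iii) for this state have a unique positive solution.

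A *folding pair* consists of two states with one input $s$ and values
$$V(s)=\max_{1\le k\le M}\{2ks-k^2\},\qquad F(s)=\max_{0\le k\le M-1}F_k(s),$$
where
$$F_0=V-(M+1)s+M,\qquad F_k=(2k+1)s-k^2-k-\tfrac38-V\quad(k\ge1).$$

The convex function $F_0$ vanishes at $1$ and $M$, with nonzero slopes, and is negative between them. For $k\ge1$ the function $F_k$ is concave and equals $\frac18-|s-k-\frac12|$ on $[k,k+1]$. Hence $F$ vanishes at the $2M$ points
$$1,\quad M,\quad k+\tfrac12\pm\tfrac18\quad(1\le k<M).$$
Near each of them both maximizers are unique and $F$ is affine with nonzero slope.

For large $\Lambda$, the function $\Lambda F$ therefore maps $2M$ disjoint subintervals of $(0,M+1)$ affinely onto $(0,M+1)$. Connect $q$ folding pairs in series, using $\Lambda F$ as the next input. The final output takes every value in $(0,M+1)$ at $(2M)^q$ or more points where it is locally affine with nonzero slope and all $2q$ maximizers are unique.

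**Lemma 3.** *Let $r=\lfloor D/2\rfloor$. For every $\eta>0$, an $\eta$-uniform chain and suitable costs give at least the following number of isolated $0$-equilibria:*
$$(M-1)^d(2M)^{\lfloor(N-d)/2\rfloor}\quad\text{if }d\le N, \tag{7}$$
$$(g-1)^r\quad\text{if }d\ge N\text{ and }g=\big\lfloor M/\lceil r/N\rceil\big\rfloor\ge2. \tag{8}$$

*Proof.* For (7), use $\lfloor(N-d)/2\rfloor$ folding pairs in series, followed by $d$ mixing states with one group of $M$ actions each. The coordinate $t_1$ enters the folding pairs, whose output enters the first mixing state. The coordinates $t_2,\dots,t_d$ enter the other mixing states. A leftover state is given a unique maximizer.

For (8), make all states mixing states. Distribute $r$ groups of $g$ actions among them, with between $1$ and $\lceil r/N\rceil$ groups per state. Use their $e=2r-N\le d$ inputs as the coordinates of $t$.

In both cases the tie points described above are good, and Lemma 2 applies. ∎

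**4.3. Regularized responses.** With regularization, one state is enough for a fold. The next state receives its input through the probability flow.

Take $\delta=1$ and suppose that
$$p=\lceil D/N\rceil,\qquad g=\lfloor M/p\rfloor-1\ge1. \tag{9}$$
Give state $i$ a number $b_i\in\{1,\dots,p\}$ of *base actions*, with $\sum_i b_i=D$. Form $D-1$ groups of $g$ further actions $(j,k)$, and place group $j$ in state $\iota(j)$. We take $\iota(j)=j$ for $j\le N$ and place at most $p$ groups in any state. This uses at most $p(g+1)\le M$ actions per state. The others are *spare*.

Fix $L>p(g+1+g^2)$. Put $s_1=L$ and $s_k=2L(-1)^{k-1}$ for $k\ge2$, and define
$$\varphi(u)=\sum_{k=1}^g(u-k)_+,\qquad\psi(u)=\sum_{k=1}^gs_k(u-k)_+ .$$
The function $\psi$ maps each interval $(k,k+1)$, $1\le k\le g$, affinely onto $(0,L)$.

For the groups $j<N$ set
$$A_{(j,k)}=e_j+\varepsilon s_k(e_j-e_{j+1}).$$
Every other action of state $i$ has column $e_i$. The chain is $\eta$-uniform for small $\varepsilon$.

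Index the coordinates of $t\in\mathbb R^d$ by $j\in\{1\}\cup\{N+1,\dots,D-1\}$, and put $t_j=0$ for $2\le j\le N$. The cost $w_a(t)$ equals $-1/(Nb_i)$ for a base action of state $i$, equals $\varepsilon^{\iota(j)}(k-t_j)$ for the action $(j,k)$, and equals $1$ for a spare action. The linear part of $w$ is thus $O(\varepsilon)$.

Let $c(t)$ minimize $\langle w(t),c\rangle+\frac12\|c\|^2$ on $P$. Define $R(t)=\beta(c(t))\in\mathbb R^d$, where
$$\beta_j(c)=\varepsilon^{-\iota(j)}\sum_ks_kc_{(j,k)}-1,\qquad j=N,\dots,D-1.$$

**Lemma 4.** *For small $\varepsilon$, the map $R$ has $g^{D-1}$ distinct zeros, bounded independently of $\varepsilon$, near each of which:*

(i) *none of the numbers $\langle A_a,h\rangle-w_a(t)$ in (4) vanishes;*

(ii) *the base coordinates of $c(t)$ exceed $1/(2Np)$ and are equal within each state;*

(iii) *$R$ is affine with an invertible derivative.*

*Proof.* Put $h_i=\varepsilon^iH_i$ and $u_j=H_{\iota(j)}+t_j$. The map $(H,t)\mapsto(H_1,u_1,\dots,u_{D-1})$ is a linear bijection. On bounded sets and for small $\varepsilon$, formula (4) gives $0$ on spare actions, $1/(Nb_i)+\varepsilon^iH_i$ on base actions, and
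$$c_{(j,k)}=\varepsilon^{\iota(j)}\big(u_j-k+O(\varepsilon)\big)_+ .$$

Divide the $i$-th equation of $Ac-\mathbf 1/N=0$ by $\varepsilon^i$. As $\varepsilon\to0$, these equations and $\beta(c)=0$ become
$$
\begin{aligned}
\psi(u_j)&=1, && j=N,\dots,D-1,\\
\psi(u_{i-1})&=b_iu_i+\textstyle\sum_{\iota(j)=i}\varphi(u_j), && i=N,N-1,\dots,2,\\
b_1H_1&=-\textstyle\sum_{\iota(j)=1}\varphi(u_j).
\end{aligned}
$$
Solve them in the displayed order, taking each $u_j$ in $(1,g+1)$. Each right-hand side involves only variables already found, and in the first two lines it lies in $(0,L)$. So each $u_j$ has $g$ possible values, none an integer. This gives $g^{D-1}$ solutions, each with a triangular invertible Jacobian.

Near each solution the exact equations are affine, with coefficients that converge to those of the limit system. The solutions therefore persist for small $\varepsilon$ and satisfy (i) and (ii). They have distinct $t$, because $t$ determines $c(t)$, whose base coordinates determine $h$.

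The derivative of $Ac$ with respect to $h$ is $\sum_{c_a>0}A_aA_a^\top$, which is invertible. Its Schur complement in the full Jacobian is $R'$, and this proves (iii). ∎

## 5. Counting analysis

**5.1. Auxiliary results.** The first lemma adapts the best response polyhedron of bimatrix games (Keiding, 1997; von Stengel, 1999). Let
$$\mathcal H=\{(y,h):\ y\in Q,\ A^\top h\le w(y)\}.$$

**Lemma 5.** *The components of the set of $0$-equilibria inject into the set of vertices $(y,h)$ of $\mathcal H$ at which (3) holds for some $c\in P$. Consequently,*
$$E_0(N,M,Q)\le2\binom{NM+2d}{\lfloor D/2\rfloor}. \tag{10}$$

*Proof.* The polyhedron $\mathcal H$ has dimension $D$. It contains no line, because $Q$ is bounded and $A$ has rank $N$.

Given an equilibrium $(c,y)$, consider the points $(y',h)\in\mathcal H$ such that (3) holds for $c$ and $y'$ is a best response to $c$. They form a nonempty face of $\mathcal H$. The corresponding pairs $(c,y')$ are equilibria in the component of $(c,y)$. Assign a vertex of this face to the component. Different components receive different vertices, since the equilibria with a given second coordinate form a convex set.

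One more half-space makes $\mathcal H$ bounded without removing a vertex. By the upper bound theorem (McMullen, 1970), a $D$-polytope with at most $f$ facets has at most $2\binom{f-r}{r}$ vertices, where $r=\lfloor D/2\rfloor$. Take $f=NM+2d+1$. ∎

The next lemma counts the cells of an arrangement that meet a convex surface. For related results see Aronov *et al.* (1993). The induction follows an idea of Warren (1968).

**Lemma 6.** *For $\delta>0$,*
$$E_\delta(N,M,Q)\le2\cdot3^d\sum_{j=0}^{D-1}\binom{NM}{j}. \tag{11}$$

*Proof.* Once the supports of $c$ and $y$ are fixed, the equilibrium conditions are linear and define a convex set. There are at most $3^d$ supports of $y$. It remains to count the supports of the best responses of follower 1.

On $\operatorname{aff}Q\times\mathbb R^N\cong\mathbb R^D$ put $f_a(y,h)=\langle A_a,h\rangle-w_a(y)$. By (4), each support has a witness $z$ at which it equals $\{a:f_a(z)>0\}$, and $\sum_a(f_a(z))_+=\delta$. Choose $\sigma>0$ below all positive values of the $f_a$ at the witnesses. The witnesses then lie in distinct open cells of the arrangement of hyperplanes $f_a=\sigma$.

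For $R_0$ larger than the norms of the witnesses, define the convex function
$$\Phi(z)=\max\Big\{\delta^{-1}\sum_a(f_a(z))_+,\ \|z\|/R_0\Big\}.$$
It equals $1$ at each witness and increases strictly when $h$ moves from there in the direction $\mathbf 1$. Hence, for some $\theta>0$, it takes every value in $(1,1+\theta)$ on every cell that contains a witness.

Choose a subinterval $(\theta_1,\theta_2)$ containing no value of $\Phi$ at a vertex of the arrangement. The open set $\Omega=\{\theta_1<\Phi<\theta_2\}$ meets all these cells and contains no vertex. Its intersection with a flat of positive dimension is a bounded relatively open convex set with a compact convex subset removed. It therefore has at most two components.

Write $n(\cdot)$ for the number of components. For an open set $O$ and a hyperplane $H$,
$$n(O\setminus H)\le n(O)+n(O\cap H).$$
To see this, form a graph whose nodes are the components of $O\setminus H$. Let each component of $O\cap H$ be an edge joining the nodes on its two sides. This graph has $n(O)$ components.

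By induction on $k$ and Pascal's rule, $k$ of the hyperplanes cut the intersection of $\Omega$ with an $e$-dimensional flat of the arrangement into at most $2\sum_{j<e}\binom kj$ components. Take $e=D$ and $k=NM$. ∎

For large $N$ we need a finer count. The use of the hard Lefschetz theorem to bound subcomplexes of a polytope goes back to Kalai (1991).

**Lemma 7.** *Let $w:\mathbb R^d\to\mathbb R^{NM}$ be affine. Let $\mathcal S$ be the set of policies whose vertex is the unique minimizer of $\langle w(t),\cdot\rangle$ on $P$ for some $t$. Then*
$$|\mathcal S|\le\binom{D+1}{d+1}2^N(M-1)^{\lfloor D/2\rfloor}.$$

*Proof.* Put $r=\lfloor D/2\rfloor$. If $NM\le D$, then $r\ge N$ and the bound exceeds $M^N$. Assume that $NM>D$ and that $\mathcal S$ is nonempty.

Append the $d+1$ coefficients of $w_a$ to the column $A_a$. This gives points $z_a\in\mathbb R^{D+1}$ in the hyperplane where the first $N$ coordinates sum to one. All vertices of $P$ are nondegenerate, so a unique minimizer has strictly positive reduced costs outside its support. For each $S\in\mathcal S$, some linear functional therefore vanishes at the $z_a$ with $a\in S$ and is positive at all the others.

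This property and the invertibility of every policy matrix survive small perturbations within the hyperplane. We may thus assume that the $z_a$ are rational and in general position. Their convex hull is a simplicial $D$-polytope, and its boundary complex $\Delta$ contains every $S\in\mathcal S$.

Let $\Gamma$ be the complex generated by $\mathcal S$, and $\Sigma$ the complex generated by all policies. In their face rings put $\theta_l=\sum_a(z_a)_lX_a$ for $l=1,\dots,D+1$. We use two standard facts.

1. The ring $\mathbb R[\Delta]/(\theta_1,\dots,\theta_{D+1})$ vanishes in degrees above $r$. This follows from the hard Lefschetz theorem for rational simplicial polytopes (Stanley, 1980), since the $\theta_l$ span the coordinate forms together with the Lefschetz element $\sum_aX_a$.

2. The ring $\mathbb R[\Sigma]/(\theta_1,\dots,\theta_N)$ has dimension $\binom Nj(M-1)^j$ in degree $j$. Indeed, $\Sigma$ is a join of $N$ sets of $M$ points, so it is Cohen–Macaulay with this $h$-vector. The forms are a linear system of parameters because they are independent on every facet (Stanley, 1996, Chapters II and III).

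Let $B=\mathbb R[\Gamma]/(\theta_1,\dots,\theta_N)$. It is a quotient of the ring in fact 2, so it vanishes above degree $N$. Since $\Gamma\subset\Delta$, fact 1 shows that $B$ is spanned by elements of degree at most $r$ times monomials in $\theta_{N+1},\dots,\theta_{D+1}$. Only monomials of degree at most $N$ contribute. Hence
$$\dim B\le\binom{D+1}{d+1}\sum_{j\le r}\binom Nj(M-1)^j\le\binom{D+1}{d+1}2^N(M-1)^r.$$

As a module over $\mathbb R[\theta_1,\dots,\theta_N]$, the ring $\mathbb R[\Gamma]$ is generated by $\dim B$ homogeneous elements. Its degree $k$ part therefore has dimension at most $\binom{k+N-1}{N-1}\dim B$. That part contains $|\mathcal S|\binom{k-1}{N-1}$ independent monomials whose supports belong to $\mathcal S$. Letting $k\to\infty$ gives $|\mathcal S|\le\dim B$. ∎

The last lemma uses the scaling argument of Fisher and Fuller (1958).

**Lemma 8.** *For invertible $d\times d$ matrices $R_1,\dots,R_Z$ there is an invertible $G$ such that, for at least $2^{-d}Z$ indices $\nu$, all eigenvalues of $GR_\nu$ are real and positive.*

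*Proof.* After left multiplication by one generic matrix, all leading principal minors are nonzero. For each $\nu$, some choice of row signs makes them positive. One of the $2^d$ choices serves at least $2^{-d}Z$ indices. Apply it, and then multiply on the left by $\operatorname{diag}(1,\epsilon,\dots,\epsilon^{d-1})$.

Consider one of these matrices, with leading minors $\Delta_0=1,\Delta_1,\dots,\Delta_d>0$ before the last scaling. Afterwards its principal minors of order $j$ sum to $\epsilon^{j(j-1)/2}(\Delta_j+O(\epsilon))$. Evaluate the characteristic polynomial at $\epsilon^{j-1}z$ and divide by the lowest power of $\epsilon$. The limit is $\pm z^{d-j}(\Delta_{j-1}z-\Delta_j)$. So for small $\epsilon$ there is a positive root of order $\epsilon^{j-1}$ for each $j=1,\dots,d$. ∎

**5.2. Main theorems.** The first theorem describes what can happen just beyond the range of Lemma 1.

**Theorem 1.** *Let $\delta,\eta>0$, and let $g\ge1$ be given by (9). For every $Q$ of dimension $d$, games of both the following kinds exist, with an $\eta$-uniform chain for follower 1.*

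(a) *The coupling constant satisfies $C\le(1+\eta)\delta$, and there are at least $g^{D-1}$ isolated $\delta$-equilibria. At least $2^{-d}g^{D-1}$ of them are attracting for (5) for every $\gamma>0$.*

(b) *There is exactly one $0$-equilibrium, and there are at least $g^{D-1}$ isolated $\delta$-equilibria.*

*Proof.* By scaling the costs we may take $\delta=1$. We use the construction of Section 4.3. Fix $y^\circ$ in the relative interior of $Q$, and let $x\in\mathbb R^d$ be orthonormal coordinates of $y-y^\circ$. On $Q$,
$$\tfrac12\|y\|^2-\langle y^\circ,y\rangle=\tfrac12\|x\|^2+\text{const}.$$

(a) The vectors supported on base actions with zero sum in each state form a space of dimension $D-N=d$. Let $U$ be a linear isometry of $\mathbb R^d$ onto it. Then $AU=0$.

Choose $\kappa>0$, independent of $\varepsilon$, so that for each zero $t$ of Lemma 4 the point $x=\kappa t$ has norm below $1/(2Np)$ and lies in the relative interior of $Q$. Let $G$ be given by Lemma 8 for the derivatives $R'$ at these zeros. For $\mu>0$ set
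$$J^1=\langle w(x/\kappa)-Ux,\ c\rangle,\qquad J^2=-\langle y^\circ,y\rangle+\langle\mu G\beta(c)-U^\top c,\ x\rangle.$$
Taking first $\varepsilon$ and then $\mu$ small gives $C\le1+\eta$.

Near each of the chosen points, the best response of follower 1 is $c(x/\kappa)+Ux$. Indeed, its base coordinates are positive, and it satisfies (2) and (4) with the same $h$ as $c(x/\kappa)$. By Lemma 4(ii), $U^\top c(x/\kappa)=0$. Also, $\beta$ does not involve base coordinates. At this response, the gradient in $x$ of the regularized cost of follower 2 is therefore
$$x+\mu GR(x/\kappa)-x=\mu GR(x/\kappa).$$
Each zero in Lemma 4 thus gives an isolated equilibrium $v^*$.

We next linearize (5). By Lemma 4(i), the vector $-(Kv^*+v^*)$ lies in the relative interior of the normal cone at $v^*$. Hence, near
$$\frac{v^*-\gamma Kv^*}{1+\gamma}=v^*-\frac{\gamma}{1+\gamma}(Kv^*+v^*),$$
the map $\Pi$ is the orthogonal projection onto the affine hull of the smallest face containing $v^*$. Nearby starting points enter this face in one iteration. On the face, (5) is locally affine with linear part
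$$\frac{(1+\gamma)I-\gamma K_*+\gamma^2K_*^2}{(1+\gamma)^2},\qquad K_*=\begin{pmatrix}0&X\\Y&0\end{pmatrix}, \tag{12}$$
where $K_*$ is the compression of $K$ to the directions of the face.

The best response of follower 1 has derivative $-X$. The gradient computed above therefore has derivative $I-YX$, so
$$YX=I-(\mu/\kappa)GR'.$$
At the zeros selected by Lemma 8, and for small $\mu$, the eigenvalues of $YX$ lie in $(0,1)$. Every eigenvalue $\lambda$ of $K_*$ is then real with $|\lambda|<1$. For every $\gamma>0$,
$$0<1+\gamma-\gamma\lambda+\gamma^2\lambda^2<(1+\gamma)^2 .$$
So the linear part in (12) has spectral radius below one, and $v^*$ is attracting.

(b) Choose $y^\circ$ generic, so that $\langle y^\circ,\cdot\rangle$ has a unique maximizer $\bar y$ on $Q$. Fix a small $\varepsilon$ and set
$$J^1=\langle w(x/\kappa),c\rangle,\qquad J^2=-\langle y^\circ,y\rangle+\mu\langle\beta(c),x\rangle .$$
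Fix $\mu>0$ so small that $\bar y$ is the unique unregularized best response to every $c\in P$.

With $t=x/\kappa$, the regularized equilibria with $y$ in the relative interior of $Q$ are given by $\mu R(t)+\kappa t=0$. For small $\kappa$, this equation has an isolated solution near each zero in Lemma 4, and the corresponding $y$ is in the relative interior.

Finally, add a small generic constant vector to $w$. These solutions persist, and the unregularized best response to $\bar y$ becomes unique. ∎

**Theorem 2.** *Let $1\le d\le N(M-1)$. Put $\rho=\lfloor D/2\rfloor$ if $\delta=0$, and $\rho=D-1$ if $\delta>0$. Then*
$$\Big(\frac{NM}{8D}\Big)^{\rho}\ \le\ E_\delta(N,M,Q)\ \le\ \Big(\frac{50NM}{D}\Big)^{\rho}.$$
*The lower bound holds for isolated equilibria and $\eta$-uniform chains, for every $\eta>0$. In particular, for fixed $N$ and $d$,*
$$E_0=\Theta\big(M^{\lfloor(N+d)/2\rfloor}\big),\qquad E_\delta=\Theta\big(M^{N+d-1}\big)\quad(\delta>0).$$

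*Proof.* For the upper bounds we use $\sum_{j\le k}\binom mj\le(\mathrm em/k)^k$ for $1\le k\le m$. If $\delta=0$, then $\rho\ge D/3$ and $NM+2d\le3NM$, so (10) is at most $(18\mathrm eNM/D)^\rho$. If $\delta>0$, then $\rho\ge D/2$ and $2\cdot3^d\le6^\rho$, so (11) is at most $(12\mathrm eNM/D)^\rho$.

If $NM\le8D$, a game with a unique equilibrium gives the lower bound. Suppose that $NM>8D$. There are three cases.

- If $\delta=0$ and $d\le N$, then (7) is a product of $\rho$ factors, each at least $M/2\ge NM/(2D)$.
- If $\delta=0$ and $d\ge N$, then $\lceil\rho/N\rceil\le D/N$. The base in (8) is at least $NM/D-2\ge NM/(2D)$.
- If $\delta>0$, then $p\le2D/N$. Theorem 1 applies with $g\ge NM/(2D)-2\ge NM/(4D)$. ∎

**Theorem 3.** *For fixed $M\ge2$ and $Q$,*
$$\sqrt{2M}\ \le\ \liminf_{N\to\infty}E_0(N,M,Q)^{1/N}\ \le\ \limsup_{N\to\infty}E_0(N,M,Q)^{1/N}\ \le\ 2\sqrt{M-1}.$$
*The two bounds coincide for $M=2$.*

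*Proof.* The lower bound follows from (7).

For the upper bound, add a generic constant vector $\zeta$ to $w(y)$. The best response of follower 1 is then unique on a dense subset of $Q$. Let $\mathcal S_\zeta$ be the set of policies occurring as unique best responses. Lemma 7 bounds its size, and by continuity it contains a best response to every $y\in Q$. Along some sequence $\zeta\to0$ it equals a fixed set $\mathcal S$. Hence $\mathcal S$ contains a best response to every $y$ in the original game as well.

By complementary slackness, each vertex used in Lemma 5 lies in the face of $\mathcal H$ where the constraints of some $S\in\mathcal S$ are tight. On that face $h$ is an affine function of $y$, so the face has at most $\binom{NM+2d}{d}$ vertices. Therefore
$$E_0(N,M,Q)\le\binom{NM+2d}{d}\binom{D+1}{d+1}2^N(M-1)^{\lfloor D/2\rfloor}.$$
The two binomial factors are polynomial in $N$. ∎

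**Remark 1.** If the transitions of follower 1 do not depend on the action, the unregularized best response is found state by state. The points $y$ used in Lemma 5 are then vertices of the arrangement formed by at most $N\binom M2$ tie hyperplanes and the facets of $Q$. This allows at most $(NM^2+2d)^d$ components, and at most $N(M-1)+2$ when $d=1$. For fixed $M$ and $d$, an arbitrarily weak control of the transitions thus changes the growth in $N$ from polynomial to exponential.

## 6. Numerical example

Take $N=M=3$ and $\delta=0$. Follower 2 has one state and plays the first of two actions with probability $s/4$, where $s\in[0,4]$. The data of follower 1 are as follows.

| $(i,k)$ | $\pi_{ik}$ | $w_{ik}$ |
|---|---|---|
| $(1,k)$ | $(1/3,\ 1/3,\ 1/3)$ | $300(k^2-2ks)$ |
| $(2,1)$ | $(1/6,\ 1/2,\ 1/3)$ | $50(19/8-3s)$ |
| $(2,2)$ | $(1/6,\ 1/2,\ 1/3)$ | $50(51/8-5s)$ |
| $(2,3)$ | $(7/12,\ 1/12,\ 1/3)$ | $75(4s-3)$ |
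| $(3,1)$ | $(1/3,\ 1/6,\ 1/2)$ | $5/8$ |
| $(3,2)$ | $(1/3,\ 1/3,\ 1/3)$ | $0$ |
| $(3,3)$ | $(1/3,\ 7/12,\ 1/12)$ | $15/16$ |

The cost of follower 2 is $s(c_{32}-c_{31}-c_{33})$. Condition (3), with $h=-(300V_1,60V_2,12V_3)$, shows that the optimal actions of follower 1 are the maximizers in
$$
\begin{aligned}
V_1&=\max\{2s-1,\ 4s-4,\ 6s-9\},\\
V_2&=\max\{3s-\tfrac{19}8-V_1,\ 5s-\tfrac{51}8-V_1,\ V_1-4s+3\},\\
V_3&=\max\{-V_2-\tfrac1{16},\ 0,\ V_2-\tfrac1{16}\}.
\end{aligned}
$$
State 3 has two optimal actions when $V_2=\pm1/16$, that is, when
$$32s\in\{31,33,42,46,50,54,74,78,82,86,95,97\}.$$
Mixing these two actions equally makes follower 2 indifferent. This gives twelve isolated equilibria. By Remark 1, a game of the same size with uncontrolled transitions has at most eight.

## 7. Conclusion

For two followers with independent ergodic chains, and for fixed $N$ and $d$, we found the exact order in $M$ of the largest number of stationary equilibria. Tikhonov's regularization raises the exponent from $\lfloor(N+d)/2\rfloor$ to $N+d-1$. The iteration (5) converges globally to a unique equilibrium when $\delta>C$, and no condition of the form $\delta\ge(1-\eta)C$ can replace this one.

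These results concern exact equilibria. The ones constructed may be close together and have small basins of attraction, so no hardness of approximation follows. Theorem 2 leaves a factor exponential in $D$ undetermined and does not improve the known constants for square bimatrix games. The exact growth rate in Theorem 3 remains open for $M\ge3$.
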